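# A Distribution-Free Bound on the Number of Independent Features Selected by Lasso Weighted $k$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lasso Weighted $k$-means ($LW$-$k$-means) of Chakraborty and Das is known to approach a population optimum, but little is known about which features this optimum retains. We ask how many mutually independent groups of features it can retain at once. Provided that the penalty is large enough to be capable of discarding each feature, we prove that the worst-case number lies between $k-1$ and $k(\log k)^{O(1)}$ for every fixed weight exponent $\beta$. The upper bound does not depend on the dimension, the penalty or the distribution, and it needs only finite variances. We also determine exactly when two independent groups can never be retained together. This happens if and only if $k=2$ and
$$\beta\le \frac{\log 2}{\log(\pi^2/8)}=3.300\ldots$$
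The threshold comes from a sharp inequality for the best two-cluster split of a sum of independent random variables, in which the bound is a quarter of the perimeter of an ellipse.

## I. Introduction

Sparse clustering partitions a dataset and chooses, at the same time, the variables on which the partition should depend. Since no response variable is available, each feature is judged by its agreement with a partition that it has helped to create. Unrelated features can therefore support one another. A partition cut along their sum is correlated with all of them, and all of them may then receive positive weight.

The $LW$-$k$-means of Chakraborty and Das [1] allows this effect to be studied exactly. It multiplies the dispersion of feature $l$ by $w_l^\beta+\lambda w_l/p^2$, and it places no constraint on the sum of the weights. A feature is retained precisely when its within-cluster variance falls below a threshold. The features do not compete for a common budget, so nothing in the formulation limits how many unrelated ones are retained. We show that a limit exists nevertheless.

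### A. Relation to Prior Works

Following Pollard [2], strong consistency has been studied for $LW$-$k$-means [1], for the sparse $k$-means of Witten and Tibshirani [3] by Kim and Lim [4], and for a feature ranking variant in [5]. These theorems do not identify the support of the limit. Kim and Lim take up the characterization of the limit and exhibit a stationary point for a mixture of two uniform balls. For a penalty on the centroids, Levrard [6] gives coordinatewise criteria for discarding a feature, and recovers the support when the optimal centroids are sparse. Other selection guarantees assume a mixture model or a separation between signal and noise [7], [8].

The closest structural results concern ordinary $k$-means. Optimal centroids of elliptical distributions lie in principal subspaces [9], and optimal symmetric splits of certain Gaussian mixtures follow a coordinate axis [10]. We know of no earlier bound on the number of independent features selected that is uniform over distributions and penalties.

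Several of our tools are borrowed. The functional in Section IV is the maximal between-cluster variance of a split, studied by Hartigan [11]. Its dual description is a variant of Scarf's bound [12], and its extremal law is Student's $t_2$ distribution [13]. The final estimate there is an inequality of Alzer and Qiu [14]. In Section V, Step 1 quantifies the classical fact that optimal Voronoi boundaries are null sets [15]. Step 5 uses entropy in the manner of [16], and Step 6 adapts the idea of a random restriction [17].

### B. Summary of Our Contributions

Let the features be divided into mutually independent blocks, with arbitrary dependence inside each block. Let $M(k,\beta)$ be the largest number of blocks from which a global optimum can select features, under the assumptions of Section II-B. Put $\beta_*=\log 2/\log(\pi^2/8)$.

Theorem IV.2 states that
$$M(k,\beta)=1\iff k=2\ \text{ and }\ \beta\le\beta_*.$$
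In this range, an optimum that retains one informative feature discards every block independent of it. Among the even exponents allowed in [1], this guarantee holds for $\beta=2$ alone. It fails for $\beta=4$, the value used in the experiments of [1].

Theorem V.1 states that, for all $k\ge2$ and $\beta>1$,
$$k-1\le M(k,\beta)\le C_\beta\,k(\log k)^{4\beta+3}.$$
For standardized data with many blocks, the population regularization path therefore has an abrupt transition. All $p$ features are selected below a critical value of $\lambda$, and at most $M(k,\beta)$ blocks are used from that value on. Theorem V.2 transfers the bounds to large samples.

### C. A Motivating Example

Take two independent Laplace features of unit variance, with $k=2$, $\beta=2$ and selection threshold $1$. Table I compares two splits. Here $b_l$ is the between-cluster variance of feature $l$, and the last column is proportional to the criterion derived in Section III.

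**Table I.** Two splits of a pair of independent Laplace features

| Split | $b_1$ | $b_2$ | $k$-means: $b_1+b_2$ | $LW$-$k$-means: $\sum_l b_l^2/(1-b_l)$ |
|---|---|---|---|---|
| $X_1>0$ | $1/2$ | $0$ | $0.5$ | $0.5$ |
| $X_1+X_2>0$ | $9/32$ | $9/32$ | $0.5625$ | $0.2201$ |

Ordinary $k$-means gains by combining the two unrelated features, whereas $LW$-$k$-means loses. Theorem IV.2 shows that with $\beta=2$ no choice of distributions makes a combination optimal.

This is a property of global optima. For $p$ independent standard normal features, the split $\sum_lX_l>0$ gives $b_l=2/(\pi p)$ for every $l$. It is a fixed point of the population $LW$-$k$-means iteration, and it selects all $p$ features. Our bounds thus cannot follow from stationarity.

## II. Background

### A. Some Preliminary Concepts

A quarter of the perimeter of the ellipse with semi-axes $a,b\ge0$ equals
$$\mathcal L(a,b)=\int_0^{\pi/2}\sqrt{a^2\cos^2\vartheta+b^2\sin^2\vartheta}\,d\vartheta .$$
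The Gauss–Kummer series [18] is
$$\mathcal L(a,b)=\frac\pi4(a+b)\,\mathcal H\!\left(\frac{(a-b)^2}{(a+b)^2}\right),\qquad \mathcal H(z)=\sum_{n\ge0}\binom{1/2}{n}^2z^n. \tag{1}$$
The Alzer–Qiu inequality [14] is
$$\mathcal L(a,b)\le (a^{r_*}+b^{r_*})^{1/r_*},\qquad r_*=\frac{\log2}{\log(\pi/2)}. \tag{2}$$
Note that $r_*=2\beta_*/(\beta_*+1)$.

For a bounded positive random variable $R$, let $\operatorname{Ent}(R)=\mathbb E[R\log(R/\mathbb ER)]$. If $R$ is a function of independent random vectors $X^g$, then
$$\sum_g\operatorname{Ent}(\mathbb E[R\mid X^g])\le\operatorname{Ent}(R). \tag{3}$$
Indeed, the difference between the two sides is $\mathbb ER$ times the relative entropy of the law with density $R/\mathbb ER$ with respect to the product of its marginals.

If $0\le f\le1$ has mean $\bar f$ and $a>0$, then
$$\mathbb E\Big(\sqrt{a+f}-\sqrt{a+\bar f}\Big)^2\le\operatorname{Ent}(a+f)\le C\log\Big(3+\frac1a\Big)\,\mathbb E\frac{(f-\bar f)^2}{a+f}, \tag{4}$$
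with $C$ absolute. This follows by putting $z=(a+f)/(a+\bar f)$ in the elementary bounds
$$(\sqrt z-1)^2\le z\log z-z+1\le C\,\frac{(z-1)^2}{z+1}\log(2+z).$$

### B. The Setup and Notations

Let $X\sim P$ take values in $\mathbb R^p$. Fix $k\ge2$, $\alpha,\lambda>0$ and a real number $\beta>1$. The population objective of [1] is
$$\Phi(\mathcal W,A,P)=\mathbb E\min_{a\in A}\sum_{l=1}^p\Big(w_l^\beta+\frac{\lambda}{p^2}w_l\Big)(X_l-a_l)^2-\alpha\sum_{l=1}^pw_l .$$
It is minimized over $\mathcal W\in\mathbb R_+^p$ and over sets $A\subset\mathbb R^p$ of at most $k$ points. Write
$$q=\frac{\beta}{\beta-1},\qquad \tau=\frac{\alpha p^2}{\lambda},\qquad \sigma_l^2=\operatorname{Var}X_l .$$
We make three assumptions.

- **(A1)** $\mathbb E|X|^2<\infty$, and the support of each $X_l$ has more than $k$ points. Without loss of generality, $\mathbb EX=0$.
- **(A2)** $\tau\le\sigma_l^2$ for every $l$.
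- **(A3)** The features are partitioned into blocks $g$, and the subvectors $X^g$ are mutually independent.

A feature with at most $k$ values would make $\Phi$ unbounded below. A feature violating (A2) is selected whatever the partition, by Theorem III.1 below.

**Definition II.1.** A minimizer *selects* feature $l$ if $w_l>0$, and it *uses* a block if it selects a feature of that block. The number $M(k,\beta)$ is the supremum of the number of blocks used by a global minimizer, over all $p,P,\alpha,\lambda$ and block structures satisfying (A1)–(A3).

A *label* is a random variable $J\in\{1,\dots,k\}$ defined jointly with $X$. It may involve additional randomness. We put
$$b_l(J)=\mathbb E\big(\mathbb E[X_l\mid J]\big)^2 .$$
By (A1), $b_l(J)<\sigma_l^2$. Refining a label cannot decrease $b_l$. We write $\mathbb E[\xi;O]=\mathbb E[\xi 1_O]$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $\beta$.

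## III. The Profiled $LW$-$k$-means Objective

We first eliminate the weights, using the closed form found in [1]. For $0\le b<\sigma_l^2$, define
$$\phi_l(b)=c_0\,\frac{(b-\theta_l)_+^q}{(\sigma_l^2-b)^{q-1}},\qquad \theta_l=\sigma_l^2-\tau,\qquad c_0=(\beta-1)\Big(\frac{\lambda}{\beta p^2}\Big)^q .$$
Let $F(J)=\sum_l\phi_l(b_l(J))$, and call $J$ *optimal* if it maximizes $F$.

**Theorem III.1.** Under (A1), $\inf\Phi=-\sup F$. Every optimal label gives a minimizer of $\Phi$, and the nearest-centroid label of every minimizer is optimal. In both cases $w_l>0$ if and only if $b_l(J)>\theta_l$.

*Proof.* See Appendix A. ∎

Fix an optimal label $J$ that selects at least one feature. Let $v_l=\phi_l'(b_l(J))$, which is positive exactly for the selected features. For each used block, put
$$B_g(J')=\sum_{l\in g}v_lb_l(J'),\qquad B_g=B_g(J)>0 .$$
Sums over blocks will run over the used blocks. The next theorem says that the reward for explaining a block grows at least like a $q$-th power.

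**Theorem III.2.** Every label $J'$ satisfies
$$\sum_gB_g\left[\Big(\frac{B_g(J')}{B_g}\Big)^q-1\right]\le0 . \tag{5}$$
There is also an $\epsilon>0$, independent of $J'$, such that the left side is at most $-\epsilon$ whenever $B_g(J')=0$ for some used block $g$.

*Proof.* See Appendix B. ∎

Since $(z^q-1)/q\ge z-1$, inequality (5) implies
$$\sum_gB_g(J')\le\sum_gB_g . \tag{6}$$
Now apply this linear bound only to the blocks other than $g$, and apply Young's inequality $uz\le z^q/q+u^\beta/\beta$ to block $g$. For every $u\ge0$ we obtain
$$uB_g(J')\le\Delta_g(J')+(1+u^\beta)B_g,\qquad \Delta_g(J')=\sum_{g'\ne g}\big(B_{g'}-B_{g'}(J')\big). \tag{7}$$

Our lower bounds use a partial converse, which says that a pure $q$-th power can be approached.

**Lemma III.1.** Let $Y_1,\dots,Y_m$ be independent, centered and finitely supported, and put $b_l^Y(J)=\mathbb E(\mathbb E[Y_l\mid J])^2$. Suppose that for every $l_0$,
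$$\sup_J\sum_{l}b_l^Y(J)^q>\sup_J\sum_{l\ne l_0}b_l^Y(J)^q .$$
Then $M(k,\beta)\ge m$. This is witnessed by $m$ independent bounded features of unit variance and some $\tau<1$.

*Proof.* See Appendix C. ∎

**Lemma III.2.** $M(k,\beta)\ge k-1$.

*Proof.* Let $Y_1,\dots,Y_{k-1}$ be the standardized indicators of independent events of probability $\eta$. Let $J$ be the index of the first event that occurs, with $J=k$ if none occurs. Then $b_l^Y(J)\ge(1-\eta)^l$, while $b_l^Y\le1$ for every label. Lemma III.1 applies when $\eta$ is small. ∎

## IV. The Two-Cluster Problem and its Critical Exponent

**Definition IV.1.** For a centered integrable random variable $\xi$, let
$$N(\xi)=\sup_{0<\mathbb P(O)<1}\frac{|\mathbb E[\xi;O]|}{\sqrt{\mathbb P(O)(1-\mathbb P(O))}},$$
where the events $O$ may involve additional randomness.

Thus $N(\xi)^2$ is the largest between-cluster variance of $\xi$ under a split into two clusters.

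**Lemma IV.1.** For $a\ge0$, we have $N(\xi)\le a$ if and only if $\mathbb E|\xi-x|\le\sqrt{a^2+x^2}$ for all real $x$.

*Proof.* See Appendix D. ∎

Let $T=\tan\Theta$, where $\Theta$ has density $\frac12\cos\vartheta$ on $(-\pi/2,\pi/2)$. This is a rescaled $t_2$ variable, and
$$\mathbb E|T-x|=\frac12\int_{-\pi/2}^{\pi/2}|\sin\vartheta-x\cos\vartheta|\,d\vartheta=\sqrt{1+x^2}. \tag{8}$$
In particular $N(T)=1$. Below, $T_1$ and $T_2$ are independent copies of $T$.

**Theorem IV.1.** If $\xi_1$ and $\xi_2$ are independent, centered and integrable, then
$$N(\xi_1+\xi_2)\le\mathcal L\big(N(\xi_1),N(\xi_2)\big).$$
Equality holds for $\xi_1=aT_1$ and $\xi_2=bT_2$ with any $a,b\ge0$, and $\mathbb E|aT_1+bT_2|=\mathcal L(a,b)$.

*Proof.* We may assume that $a=N(\xi_1)$ and $b=N(\xi_2)$ are positive and finite. Take $T$ independent of $\xi_1$. Lemma IV.1, applied conditionally twice, and (8) give
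$$\begin{aligned}\mathbb E|\xi_1+\xi_2-x|&\le\mathbb E\sqrt{b^2+(\xi_1-x)^2}=\mathbb E|\xi_1+bT-x|\\&\le\mathbb E\sqrt{a^2+(bT-x)^2}=:h(x).\end{aligned} \tag{9}$$
Explicitly,
$$h(x)=\frac12\int_{-\pi/2}^{\pi/2}\sqrt{a^2\cos^2\vartheta+(b\sin\vartheta-x\cos\vartheta)^2}\,d\vartheta=\mathcal L(s_1,s_2),$$
where $s_1,s_2$ are the singular values of $\begin{pmatrix}a&0\\-x&b\end{pmatrix}$. They satisfy $s_1s_2=ab$ and $s_1^2+s_2^2=a^2+b^2+x^2$.

Put $y=(s_1+s_2)^2=(a+b)^2+x^2$. By (1),
$$h(x)^2=\frac{\pi^2}{16}\,y\,\mathcal H\Big(1-\frac{4ab}{y}\Big)^2 .$$
The function $\mathcal H^2$ has nonnegative Taylor coefficients, so it is convex on $[0,1]$. The right side is a perspective of a convex function, hence convex in $y$. Its ratio to $y$ tends to $\pi^2\mathcal H(1)^2/16=\mathcal L(1,0)^2=1$ as $y\to\infty$. All of its slopes are therefore at most $1$, and
$$h(x)^2\le h(0)^2+x^2=\mathcal L(a,b)^2+x^2 .$$
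Lemma IV.1 now gives the inequality.

For $\xi_1=aT_1$ and $\xi_2=bT_2$, both inequalities in (9) are equalities. Taking $x=0$ gives $\mathcal L(a,b)=\mathbb E|aT_1+bT_2|\le N(aT_1+bT_2)$. ∎

**Theorem IV.2.** $M(k,\beta)=1$ if and only if $k=2$ and $\beta\le\beta_*$.

*Proof.* By Lemma III.2, we have $M(2,\beta)\ge1$, and only $k=2$ needs to be considered.

**Case 1: $\beta\le\beta_*$.** Suppose that an optimal label $J$ uses at least two blocks. Merging blocks preserves (A3), so we may assume that there are exactly two blocks and that both are used. Put
$$\gamma_l=\frac{\mathbb E[X_l;J=1]}{\sqrt{\mathbb P(J=1)\mathbb P(J=2)}},\qquad \xi_g=\sum_{l\in g}v_l\gamma_lX_l,\qquad S=B_1+B_2 .$$
Since $\gamma_l^2=b_l(J)$, the event $\{J=1\}$ shows that $N(\xi_1+\xi_2)\ge S$.

To compute $N(\xi_1)$, it suffices to consider splits $J'$ that are independent of the second block. These have $B_2(J')=0$, so Theorem III.2 gives
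$$B_1\big(B_1(J')/B_1\big)^q\le S-\epsilon .$$
By the Cauchy–Schwarz inequality, with the supremum taken over such splits,
$$N(\xi_1)^2\le B_1\sup_{J'}B_1(J')<B_1^2(S/B_1)^{1/q}=S^2(B_1/S)^{1+1/\beta}.$$
The same argument applies to the second block. With $r=2\beta/(\beta+1)$, we get
$$N(\xi_1)^r+N(\xi_2)^r<S^r .$$
But $r\le r_*$, so Theorem IV.1 and (2) yield
$$S\le N(\xi_1+\xi_2)\le\big(N(\xi_1)^{r}+N(\xi_2)^{r}\big)^{1/r}<S,$$
a contradiction.

**Case 2: $\beta>\beta_*$.** For $l=1,2$, let $Y_l$ be the conditional expectation of $T_l$ given a finite partition of its range. By Jensen's inequality and Lemma IV.1, $N(Y_l)\le1$. Thus $b_l^Y\le1$ for every label.

Let $J$ record the sign of $T_1+T_2$. Refine the partitions so that $Y_l\to T_l$ in $L^1$. By symmetry and Theorem IV.1,
$$b_l^Y(J)\to\Big(\tfrac12\mathbb E|T_1+T_2|\Big)^2=\frac{\pi^2}{16}.$$
Finally,
$$2\Big(\frac{\pi^2}{16}\Big)^q>1\iff 2^{1/\beta}<\frac{\pi^2}{8}\iff\beta>\beta_* .$$
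Lemma III.1 applies for sufficiently fine partitions and gives $M(2,\beta)\ge2$. ∎

**Remark 1.** Let $k=2$ and $\beta\le\beta_*$. Then $\max F$ is the largest of the optimal values of the blocks taken separately. Suppose that the data consist of one informative block and independent noise features, and that the block strictly beats each noise feature individually. Then all the noise is discarded, however many noise features there are.

## V. A Near-Linear Bound for Any Number of Clusters

### A. The Main Bound

**Theorem V.1.** For every $\beta>1$ there is a constant $C_\beta$ such that, for all $k\ge2$,
$$k-1\le M(k,\beta)\le C_\beta\,k(\log k)^{4\beta+3}.$$

The proof separates the used blocks into two kinds. A *strong* block has $B_g$ not much smaller than the cost of giving up a cluster. Each such block carries a definite amount of information about the label, so entropy limits their number. A *weak* block must act on the label through events that are not too rare. If there were many weak blocks, one of them could imitate the others on such an event, and the label would not be optimal.

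*Proof.* The lower bound is Lemma III.2. For the upper bound, fix an optimal label $J$ that selects some feature. Discard the unused blocks and replace $X_l$ by $\sqrt{v_l}X_l$. Then $B_g(J')=\mathbb E|\mathbb E[X^g\mid J']|^2$. By (6), $J$ minimizes the distortion $\mathbb E|X-\mathbb E[X\mid J']|^2$ over all labels $J'$.

The probabilities $\pi_j=\mathbb P(J=j)$ are positive, and the centroids $A_j=\mathbb E[X\mid J=j]$ are distinct. Otherwise one value of the label could be freed at no cost. It could then be used to split a cluster on which $X$ is not constant, which would reduce the distortion. Define
$$\delta_{ij}=|A_i-A_j|,\qquad \Gamma=\min_{i\ne j}\pi_j\delta_{ij}^2,\qquad m_j(x)=|x-A_j|^2-\min_i|x-A_i|^2 .$$
Optimality gives $m_J(X)=0$ almost surely. Hence $\mathbb E[m_j(X)\mid J=i]=\delta_{ij}^2$. Also put
$$\mu_j(s)=\mathbb P(m_j(X)\le s),\qquad \nu_j(s)=\mathbb P\big(m_j(X)\le s\text{ and }m_i(X)\le s\text{ for some }i\ne j\big).$$
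Both functions are nondecreasing, and $\mu_j\ge\max(\nu_j,\pi_j)$. Finally, let
$$L=\log k,\qquad K=2^{11},\qquad t_g=\max\{1,(\Gamma/B_g)^{1/\beta}\},\qquad G_g=B_gt_g^{\beta-1}.$$

**Step 1.** *If $i\ne j$ and $0<s\le\delta_{ij}^2/16$, then*
$$\mathbb P\big(m_i(X)\le s,\ m_j(X)\le s\big)\le32\min(\pi_i,\pi_j)\,s/\delta_{ij}^2 .$$

**Proof of Step 1.** Call the event $O$, and let $y=4s(A_i-A_j)/\delta_{ij}^2$. Then $|y|^2\le s$. On $O$ we have $2\langle X-A_j,A_i-A_j\rangle\ge\delta_{ij}^2-s$, and so $2\langle X-A_j,y\rangle\ge3s$.

Replacing $A_j$ by $A_j\pm y$, with the label unchanged, increases the distortion by $\pi_j|y|^2$. With the plus sign, moving $O\cap\{J\ne j\}$ to cluster $j$ then saves at least $s$ per unit of probability. With the minus sign, moving $O\cap\{J=j\}$ to cluster $i$ does the same. By optimality, each of these two events has probability at most $\pi_j|y|^2/s=16\pi_js/\delta_{ij}^2$. The roles of $i$ and $j$ can be exchanged, which proves the step.

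Letting $s\downarrow0$ shows that ties have probability zero. Thus $J=\kappa(X)$ almost surely, where $\kappa$ is the nearest-centroid rule.

In Steps 2–4 we fix a block $g$ and write $X=(U,Y)$ with $Y=X^g$. We drop the subscript from $B_g$, $t_g$ and $G_g$. Let $Y'$ be an independent copy of $Y$, and put $X'=(U,Y')$ and $J'=\kappa(X')$.

**Step 2.** *For every unit vector $e$, every $x>0$ and every $j$,*
$$x^2\,\mathbb P(|\langle Y,e\rangle|>x)\,\big(\mu_j(Kx^2)+1/k\big)\lesssim G . \tag{10}$$

**Proof of Step 2.** Let $O=\{\langle Y,e\rangle>x,\ m_j(X')\le Kx^2\}$. By independence,
$$\mathbb P(O)=\mathbb P(\langle Y,e\rangle>x)\,\mu_j(Kx^2).$$
Choose $i_0\ne j_0$ with $\Gamma=\pi_{j_0}\delta_{i_0j_0}^2$. Define $J_1=j$ on $O$. Outside $O$, let $J_1$ equal $J'$ with the value $j_0$ replaced by $i_0$. Then
$$\mathbb E\,m_{J_1}(X')\le\mathcal E:=\Gamma+Kx^2\mathbb P(O).$$
Regard $J_1$ as a label of $X'$, which has the same law as $X$, and put $b'=\mathbb E|\mathbb E[Y'\mid J_1]|^2$. The distortion of $J_1$ exceeds the optimum by at most $\mathcal E$, so $\Delta_g(J_1)+B-b'\le\mathcal E$. Inequality (7) with $u=2$ gives $2b'\le\Delta_g(J_1)+(1+2^\beta)B$. Together these imply
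$$\Delta_g(J_1)\le2\mathcal E+2^\beta B .$$

Now let $J_2=j_0$ on $O$ and $J_2=J_1$ elsewhere, and regard $J_2$ as a label of $X$. It refines $J_1$, and $\Delta_g$ depends only on the joint law of the label and $U$. Hence $\Delta_g(J_2)\le\Delta_g(J_1)$. Since $O$ is a cluster of $J_2$, we also have $B_g(J_2)\ge x^2\mathbb P(O)$. Inequality (7) gives
$$u\,x^2\mathbb P(O)\le2\Gamma+2Kx^2\mathbb P(O)+(1+2^\beta+u^\beta)B .$$
Take $u=(2K+1)t$. Since $t\ge1$ and $\Gamma\le Bt^\beta$, we get $x^2\mathbb P(O)\lesssim G$.

Repeating the argument with $-e$ proves (10) without the term $1/k$. That term is obtained by applying this bound to a cluster of probability at least $1/k$.

For the next step, put
$$c_j=\mathbb E[Y\mid J=j],\qquad B_{gj}=\pi_j|c_j|^2,\qquad f_{gj}=\mathbb P(J=j\mid Y).$$
Then $\sum_jB_{gj}=B$. When $c_j\ne0$, let $\zeta_{gj}=\langle Y,c_j\rangle/|c_j|$.

**Step 3.** *There is a set of indices $j$ with $c_j\neq0$, called active for $g$, such that $\sum_{j\text{ active}}B_{gj}\ge B/2$. For each active $j$ there is $x=x_{gj}>0$ such that $s=64|c_j|x$ satisfies $s\le Kx^2$ and*
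$$\pi_j|c_j|\lesssim\log(kt)\,x\,\mathbb E\big[\min\{|f_{gj}-\pi_j|,\nu_j(s)\};\,|\zeta_{gj}|>x\big]. \tag{11}$$

**Proof of Step 3.** Consider only indices with $c_j\ne0$, and abbreviate $\zeta_j=\zeta_{gj}$ and $f_j=f_{gj}$. Since $\mathbb E\zeta_j=0$,
$$B_{gj}=|c_j|\,\mathbb E[\zeta_j(f_j-\pi_j)].$$
Let $D=m_J(X')\ge0$. The pairs $(U,J)$ and $(U,J')$ have the same law, and $Y'$ is independent of $J$. Therefore
$$\mathbb ED=\mathbb E|Y'-c_J|^2-\mathbb E|Y'-c_{J'}|^2=2B .$$

Let $O_j$ be the event that exactly one of $J,J'$ equals $j$. Then $|f_j-\pi_j|\le\mathbb P(O_j\mid Y)$. On $O_j\cap\{D\le s\}$, the point $X'$ satisfies the condition that defines $\nu_j(s)$. Since $X'$ is independent of $Y$, it follows that
$$|f_j-\pi_j|\le h_j+\mathbb P\big(O_j,\ D>32|c_j||\zeta_j|\ \big|\ Y\big),$$
where
$$h_j=\min\{|f_j-\pi_j|,\ \nu_j(32|c_j||\zeta_j|)\}.$$

We discard three contributions to $\sum_j|c_j|\,\mathbb E[|\zeta_j||f_j-\pi_j|]$.

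- At most two of the events $O_j$ occur together. So the conditional probabilities above contribute at most $2\,\mathbb ED/32=B/8$.
- Since $\mathbb Eh_j\le2\pi_j$, the terms $h_j$ on $\{|\zeta_j|\le|c_j|/32\}$ contribute at most $B/16$.
- By (10), $\mathbb E[|\zeta_j|;|\zeta_j|>x]\lesssim kG/x$. So the terms $h_j$ on $\{|\zeta_j|>\Lambda|c_j|\}$ contribute $\lesssim k^2G/\Lambda$. This is at most $B/16$ when $\Lambda$ is a large constant times $k^2t^{\beta-1}$.

Thus there are numbers $e_j\ge0$ with $\sum_je_j\le B/4$ and
$$B_{gj}\le|c_j|\,\mathbb E\big[|\zeta_j|h_j;\ |c_j|/32<|\zeta_j|\le\Lambda|c_j|\big]+e_j .$$
Call $j$ active if $e_j\le B_{gj}/2$. The remaining indices have $\sum B_{gj}\le B/2$.

The displayed range of $|\zeta_j|$ is covered by $\lesssim\log(kt)$ intervals $(x,2x]$ with $x\ge|c_j|/32$. For an active $j$, choose the interval with the largest contribution. This gives (11), and $s=64|c_j|x\le Kx^2$.

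For an active index, write $\eta_{gj}=\mathbb P(|\zeta_{gj}|>x_{gj})$.

**Step 4.** *Every used block has $t_g\lesssim k^3$. There is a constant $C_0\ge2$, depending only on $\beta$, such that if $t_g>C_0L$, then every active $j$ satisfies*
$$\eta_{gj}\gtrsim\frac1{kL},\qquad \pi_j\ge k^{-2}. \tag{12}$$

**Proof of Step 4.** We first show that, for $0<s\le Kx^2$,
$$\frac{\nu_j(s)}{\pi_js}\lesssim\frac{\mu_j(Kx^2)}{\Gamma}+k\min\Big\{\frac1{x^2},\frac{\pi_j}{\Gamma}\Big\}. \tag{13}$$
If $s>\delta_{ij}^2/16$ for some $i\ne j$, then $\pi_js\ge\Gamma/16$, and (13) follows from $\nu_j\le\mu_j$.

Otherwise, sum Step 1 over $i\ne j$, using $\delta_{ij}^{-2}\le\pi_j/\Gamma$. The indices with $\delta_{ij}>x$ give the second term of (13). The other indices give at most $32\Gamma^{-1}\sum_{i:\delta_{ij}\le x}\pi_i$. For each of these, Markov's inequality yields $\mathbb P(m_j(X)\le2x^2\mid J=i)\ge1/2$. Their total probability is therefore at most $2\mu_j(2x^2)$. This proves (13).

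Now suppose $t>1$, so that $G/\Gamma=1/t$, and let $j$ be active. Multiplying (11) by $64x$ gives
$$\pi_js\lesssim\log(kt)\,x^2\eta_{gj}\,\nu_j(s).$$
Combining this with (13) and (10), we obtain
$$1\lesssim\log(kt)\left[\frac1t+\min\Big\{k\eta_{gj},\frac{k^2\pi_j}{t}\Big\}\right].$$
An active index exists, so $t\lesssim k^2\log(kt)$, and hence $t\lesssim k^3$. In particular $\log(kt)\lesssim L$, and the bracket is at least $1/(C_1L)$ for some constant $C_1\ge1$.

Take $C_0=2C_1$. If $t>C_0L$, then the minimum is at least $1/(C_0L)$, which gives (12).

Call a block *strong* if $t_g\le C_0L$, and *weak* otherwise. From now on we use (11) with $L$ in place of $\log(kt)$.

**Step 5.** *The number of strong blocks is $\lesssim kL^{\beta+2}$.*

**Proof of Step 5.** Let $j$ be active for a strong block $g$. Put
$$a=1/k,\qquad \mu=\mu_j(Kx_{gj}^2),\qquad y=\big|\sqrt{a+f_{gj}}-\sqrt{a+\pi_j}\big| .$$
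We claim that
$$\min\{|f_{gj}-\pi_j|,\mu\}\le3y\sqrt{a+\mu}.$$
If $y\le\sqrt{a+\mu}$, this follows from $|f_{gj}-\pi_j|\le y^2+2y\sqrt{a+\pi_j}$ and $\pi_j\le\mu$. Otherwise, $\mu\le y\sqrt{a+\mu}$.

Insert this in (11), using $\nu_j(s)\le\mu$. The Cauchy–Schwarz inequality, (4) and (10) give
$$\pi_jB_{gj}\lesssim L^2x_{gj}^2\eta_{gj}(a+\mu)\,\mathbb Ey^2\lesssim L^2G_g\operatorname{Ent}(a+f_{gj}).$$
For a strong block, $G_g\lesssim L^{\beta-1}B_g$. Dividing by $\pi_jB_g$ and summing over the active indices yields
$$1\lesssim L^{\beta+1}\sum_{j=1}^k\frac{\operatorname{Ent}(a+f_{gj})}{\pi_j}.$$
On the other hand, (3) gives, for each $j$,
$$\sum_g\operatorname{Ent}(a+f_{gj})\le\operatorname{Ent}(a+1_{\{J=j\}})\le\pi_j(1+a)\log(1+1/a)\lesssim\pi_jL .$$
Summing over the strong blocks proves the step.

**Step 6.** *The number of weak blocks is $\lesssim kL^{4\beta+3}$.*

**Proof of Step 6.** A weak block has $B_g=\Gamma t_g^{-\beta}$ with $1<t_g\lesssim k^3$. These values lie in $\lesssim L$ dyadic intervals. By (12), the probabilities $\eta_{gj}$ also lie in $\lesssim L$ dyadic intervals $(\rho/2,\rho]$, with $1/(kL)\lesssim\rho\le1$.

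For each weak block, choose $\rho$ such that the active indices with $\eta_{gj}\in(\rho/2,\rho]$ have $\sum_j B_{gj}\gtrsim B_g/L$. Call these pairs $(g,j)$ *retained*. Classify the weak blocks by $\rho$ and by the dyadic interval containing $B_g$. There are $\lesssim L^2$ classes, so it suffices to prove that each class $H$ has
$$|H|\lesssim L^{4\beta}/\rho . \tag{14}$$

Write $X=(V,X^H)$, where $X^H$ collects the blocks of $H$. Put
$$B_H=\sum_{g\in H}B_g,\qquad a_j=\pi_j/\rho,\qquad f_{Hj}(\omega)=\mathbb P(\kappa(V,\omega)=j).$$
In expectations, $f_{Hj}$ is evaluated at a random vector with the law of $X^H$.

For a retained pair, the Cauchy–Schwarz inequality and (4) give
$$\begin{aligned}\mathbb E\big[|f_{gj}-\pi_j|;|\zeta_{gj}|>x_{gj}\big]^2&\le\operatorname{Ent}(a_j+f_{gj})\ \mathbb E\big[2(2a_j+f_{gj}+\pi_j);|\zeta_{gj}|>x_{gj}\big]\\&\le8\pi_j\operatorname{Ent}(a_j+f_{gj}).\end{aligned}$$
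By (11), $B_{gj}\lesssim L^2x_{gj}^2\operatorname{Ent}(a_j+f_{gj})$.

Let $x_*$ be the largest $x_{gj}$ among the retained pairs of the class. Sum over these pairs, apply (3) to $a_j+f_{Hj}$, and then apply the upper bound in (4). Only indices with $a_j\ge\pi_j\ge k^{-2}$ occur in retained pairs, so the logarithm in (4) is $\lesssim L$. We obtain
$$B_H\lesssim L^4x_*^2\sum_{j=1}^k\mathbb E\frac{(f_{Hj}-\pi_j)^2}{a_j+f_{Hj}} . \tag{15}$$

Let $g\in H$ be a block at which $x_*$ is attained. One of the two tails of the corresponding $\zeta_{gj}$ is an event $O$, determined by $X^g$, with
$$\eta:=\mathbb P(O)\in(\rho/4,\rho],\qquad |\mathbb E[X^g;O]|\ge x_*\eta .$$
Here $\eta<1$, because $X^g$ is centered. Let $J'$ be the label obtained by resampling $X^g$, as before. For each fixed value $\omega$ of $X^H$, define
$$J^\omega=\begin{cases}\kappa(V,\omega)&\text{on }O,\\ J'&\text{outside }O.\end{cases}$$
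Both $\kappa(V,\omega)$ and $J'$ are independent of $X^g$. Consequently,
$$\mathbb P(J^\omega=j)=\eta f_{Hj}(\omega)+(1-\eta)\pi_j\le\rho\,(a_j+f_{Hj}(\omega)),$$
$$\mathbb E[X^g;J^\omega=j]=\mathbb E[X^g;O]\,(f_{Hj}(\omega)-\pi_j).$$
Now let $\omega$ be an independent copy of $X^H$. By (15), for some $c>0$ depending only on $\beta$,
$$\mathbb E_\omega B_g(J^\omega)\ge\frac{\rho x_*^2}{16}\sum_j\mathbb E\frac{(f_{Hj}-\pi_j)^2}{a_j+f_{Hj}}\ge\frac{c\rho B_H}{L^4}. \tag{16}$$

It remains to bound the loss on the other blocks. Let $\tilde J$ be the label $J^\omega$ with $\omega$ left random. It has cluster probabilities $\pi_j$, and $(V,\tilde J)$ has the same law as $(V,J)$. On each block of $H\setminus\{g\}$, its centroids are $1-\eta$ times those of $J$. Hence $\Delta_g(\tilde J)\le2\rho B_H$. Conditioning on $\omega$ as well as on $\tilde J$ can only increase between-cluster variances, so
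$$\mathbb E_\omega\Delta_g(J^\omega)\le2\rho B_H . \tag{17}$$

Apply (7) to each $J^\omega$ with $u=3L^4/c$, and average over $\omega$. By (16) and (17),
$$3\rho B_H\le2\rho B_H+(1+u^\beta)B_g .$$
Since $B_H\ge|H|B_g/2$, this proves (14).

Steps 5 and 6 together prove the theorem. ∎

**Remark 2.** For standardized features and $\tau<1$, Bessel's inequality gives an elementary bound. One selected feature from each used block forms an orthonormal family, so these features have $\sum b_l(J)\le k-1$. Hence at most $(k-1)/(1-\tau)$ blocks are used. This bound diverges as $\lambda$ decreases to the critical value $\alpha p^2$, and the normal example of Section I-C shows that the divergence is real for fixed points. Theorem V.1 shows that it does not occur for global optima.

### B. Almost Sure Behavior of the Sample Minimizers

Let $P_n$ be the empirical measure of an i.i.d. sample from $P$, with $p$ fixed. As in [1], the sample objective may use a data-dependent parameter $\alpha_n$ with $\alpha_n\to\alpha$ almost surely.

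**Theorem V.2.** Assume (A1)–(A3), with strict inequalities in (A2), and suppose that $\inf\Phi(\cdot,\cdot,P)<0$. Almost surely, for all large $n$, every global minimizer of $\Phi(\cdot,\cdot,P_n)$ uses at most $M(k,\beta)$ blocks.

*Proof.* See Appendix E. ∎

The condition $\inf\Phi<0$ says that the population optimum selects some feature. The optimum need not be unique.

## VI. Conclusion and Future Works

Although $LW$-$k$-means imposes no budget on its weights, its global optimum uses at most $k^{1+o(1)}$ independent blocks of features, and this order is attained. For two clusters, it is confined to a single block for every distribution exactly when $\beta\le\log2/\log(\pi^2/8)$. The exponent $\beta$ thus decides whether unrelated features can profit from acting together.

Several questions remain. We have not determined whether the logarithmic factor in Theorem V.1 is needed, or whether $M(k,2)=k-1$ for all $k$. Our examples for $\beta>\beta_*$ have long tails and a threshold $\tau$ close to the variance. It would be useful to find the critical exponent for a prescribed $\tau$, or for log-concave features. Finally, one would like an efficient algorithm whose output obeys the same bounds as the global optimum.

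## Appendix: Proofs of the Remaining Theorems and Lemmas

### A. Proof of Theorem III.1

For a given label $J$, the conditional means are optimal centroids. Feature $l$ then has dispersion $d_l=\sigma_l^2-b_l(J)>0$. The strictly convex function $w\mapsto(w^\beta+\lambda w/p^2)d_l-\alpha w$ has its unique minimum on $\mathbb R_+$ at
$$w_l(J)=\left[\frac{\lambda(\tau-d_l)_+}{\beta p^2d_l}\right]^{1/(\beta-1)},$$
and its minimum value is $-\phi_l(b_l(J))$. These weights and centroids give $\Phi\le-F(J)$.

Conversely, if $J$ is the nearest-centroid label of $(\mathcal W,A)$, then
$$\Phi(\mathcal W,A,P)\ge\sum_l\big[(w_l^\beta+\lambda w_l/p^2)d_l-\alpha w_l\big]\ge-F(J).$$
Equality forces $w_l=w_l(J)$ for all $l$. The assertions follow. ∎

### B. Proof of Theorem III.2

We have
$$\frac{\phi_l'(b)}{c_0b^{q-1}}=\Big(1-\frac{\theta_l}{b}\Big)_+^{q-1}\left[\frac{q}{(\sigma_l^2-b)^{q-1}}+\frac{(q-1)(b-\theta_l)_+}{(\sigma_l^2-b)^{q}}\right].$$
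This is nondecreasing in $b$, because $\theta_l\ge0$ by (A2). So $\phi_l$ is a convex function of $b^q$. For a selected feature, with $b_l=b_l(J)$, the tangent inequality reads
$$\phi_l(b)-\phi_l(b_l)\ge\frac{v_lb_l}{q}\big[(b/b_l)^q-1\big]. \tag{18}$$
It is strict at $b=0$, because the derivative formula gives $v_lb_l>q\phi_l(b_l)$. For an unselected feature, $\phi_l(b)-\phi_l(b_l)\ge0$.

Sum these inequalities at $b=b_l(J')$. Apply Jensen's inequality within each used block, with weights $v_lb_l/B_g$. Since $F(J')\le F(J)$, we obtain (5).

If $B_g(J')=0$, then $b_l(J')=0$ for some selected feature. The slack in (18) at $b=0$ is positive and does not depend on $J'$. This gives the last assertion. ∎

### C. Proof of Lemma III.1

Let $R$ take each of the values $\pm2^i$ with probability $4^{-i}$, for $1\le i\le n$, and let $R=0$ otherwise. Then $\operatorname{Var}R=2n$ and $\mathbb P(|R|>x)\le4/x^2$. Integrating this bound gives $\mathbb E[|R|;O]\le4\sqrt{\mathbb P(O)}$ for every event $O$. Hence $R/\sqrt{2n}$ has between-cluster variance at most $8k/n$ under every label.

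Take independent copies $R_l$ of $R$, independent of $Y$. For large $n$, put
$$\varepsilon=n^{-1/4},\qquad \tau=1-\varepsilon^4,\qquad X_l=\varepsilon Y_l+\sqrt{1-\varepsilon^2\operatorname{Var}Y_l}\ \frac{R_l}{\sqrt{2n}} .$$
These features have unit variance and satisfy (A1)–(A3). Since $X$ has finite support, $\Phi$ attains its minimum. By the triangle inequality in $L^2$, every label satisfies
$$\Big|\sqrt{b_l(J)}-\varepsilon\sqrt{b_l^Y(J)}\Big|\le\sqrt{8k}\,\varepsilon^2 .$$
Therefore, uniformly in $J$,
$$\frac{\phi_l(b_l(J))}{c_0\varepsilon^{2q}}-b_l^Y(J)^q\to0\qquad(n\to\infty).$$
By the hypothesis, for large $n$ a label with $\phi_{l_0}(b_{l_0}(J))=0$ for some $l_0$ cannot be optimal. So every minimizer selects all $m$ features. ∎

### D. Proof of Lemma IV.1

For an event $O$ of probability $u$,
$$\mathbb E[(\xi-x)(1_O-1_{O^c})]=2\,\mathbb E[\xi;O]+x(1-2u).$$
The supremum of the left side over $O$ is $\mathbb E|\xi-x|$. If $N(\xi)\le a$, the right side is at most
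$$2a\sqrt{u(1-u)}+x(1-2u)\le\sqrt{a^2+x^2},$$
by the Cauchy–Schwarz inequality.

Conversely, assume the bound on $\mathbb E|\xi-x|$. For $0<u<1$, take $x=a(1-2u)/(2\sqrt{u(1-u)})$. This gives $\mathbb E[\xi;O]\le a\sqrt{u(1-u)}$. Applying the same bound to $O^c$ controls the absolute value. ∎

### E. Proof of Theorem V.2

Work on the almost sure event on which $\alpha_n\to\alpha$, $P_n\to P$ weakly, and the second moments converge. On this event $|x|^2$ is uniformly integrable under $(P_n)$, and $P_n$ satisfies (A1) for large $n$, after centering.

Suppose that the conclusion fails along a subsequence of minimizers, with nearest-centroid labels $J_n$. Pass to a further subsequence along which the set of used blocks is constant and the empirical law of $(X,J_n)$ converges weakly to the law of some $(X,J)$. By uniform integrability, the sample dispersions converge to $d_l=\sigma_l^2-b_l(J)>0$. A cluster whose probability tends to zero contributes nothing to this limit.

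The sample minimum therefore converges to $-F(J)$. For any fixed $(\mathcal W,A)$, the sample minimum is at most $\Phi(\mathcal W,A,P_n)$, which converges to $\Phi(\mathcal W,A,P)$. Hence $J$ is optimal, and it selects some feature.

By Step 1 of Theorem V.1, $J$ is almost surely a function of the selected features. It is thus independent of every unused block. Each feature of such a block has $d_l=\sigma_l^2>\tau$, so its sample weight is eventually zero along the subsequence. The sample minimizers then use only blocks used by $J$. There are at most $M(k,\beta)$ of these, which is a contradiction. ∎
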